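# Doubly Stochastic Consensus on Connected Time-Varying Graphs at Near-Linear Depth via Topology-Aware Swap Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion methods for receiver and satellite networks mix information through products of nonnegative doubly stochastic matrices supported on a changing graph. Such schedules are now trained as deep linear networks, but the depth they need is unknown, and the classical guarantee for $R$ nodes is quadratic in $R$. We determine this depth up to logarithmic factors for undirected graphs, with zero self-weights allowed. Suppose the graphs are known in advance and every window of $T$ steps admits some schedule that halves disagreement. Then exact consensus is reachable in $O(T\log(RT)\log^6R)$ steps, by a schedule computable in expected polynomial time. Every $B$-connected sequence known in advance admits exact consensus in $O(BR\log^7R)$ steps. Suppose instead that connected graphs are revealed one at a time and do not depend on the designer's random choices. Then a randomized rule reaches root-mean-square error $\epsilon$ in $O(R\log R\log(R/\epsilon))$ steps. In the worst case, lazy layers need $\Omega(R^2)$ steps, and so do deterministic rules without foresight. The bounds are asymptotic, and both designs use global knowledge of the topology.

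## Introduction

Decentralized processing for Global Navigation Satellite Systems (GNSS) replaces the analysis center by repeated exchanges between neighboring receivers. In diffusion and gradient-tracking methods [1], [2], each exchange applies a doubly stochastic matrix, which preserves the network average and never amplifies disagreement. Zheng, Liu, and Al-Naffouri [1] train a sequence of these matrices as a deep linear network, with layers masked by a prescribed time-varying graph, and use it in their GraT-Diff algorithm. Their formulation raises a basic question. How deep must such a network be to reach consensus, and can a nearly optimal schedule be found efficiently?

The general guarantees for changing graphs are quadratic. Nedić et al. obtained an $O(BR^2\log(1/\epsilon))$ averaging time on $B$-connected sequences [3]. Olshevsky reached linear time on a fixed graph by adding momentum [4], and the survey [5] lists linear time on time-varying graphs as open. Recent acceleration results assume slow variation [6]. For matching-based load balancing, an adaptive adversary forces $\Omega(R^2)$ rounds [7], [8]. Optimizing each snapshot as a Fastest Mixing Markov Chain (FMMC) [9] can leave a relaxation time of order $\psi^{-2}$, where $\psi$ is the vertex expansion [10].

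Finite-time consensus has mainly been studied on fixed or freely designed topologies. Twice the graph radius suffices with unrestricted real weights [11]. Logarithmic depth suffices with doubly stochastic weights when any pair may communicate [12], [13]. On a fixed connected graph, the latter schedules can be emulated by routing along matchings [14], and schedules can also be learned numerically [15]. Fast token dissemination on changing graphs [16], [17] lets nodes store and copy many messages, which a doubly stochastic layer cannot do.

In this paper, we treat prescribed undirected topologies that may change completely at every step. Our contributions are the following:

- For graphs known in advance, we characterize the depth of both approximate and exact consensus, up to logarithmic factors, by a space-time cut condition (**Theorem 1**). The depth is near-linear on every $B$-connected sequence (**Theorem 2**).
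- For graphs revealed online and independent of the designer's coins, we give randomized rules that use the whole current snapshot. They reach approximate consensus in mean square, at a rate linear in the vertex expansion up to logarithmic factors (**Theorem 3**).
- We show that lazy layers, and deterministic rules without foresight, remain quadratic in the worst case (**Theorem 4**).

The **Results** section states the theorems, and the **Discussion** section covers their limitations. The **Methods** section describes the constructions. All proofs are in the **Supplementary Information**.

## Results

### The Overall Setting

Let $\mathcal V=\{1,\dots,R\}$, $R\ge2$, and let $\mathcal G^{(l)}=(\mathcal V,\mathcal E^{(l)})$, $l\ge0$, be undirected graphs. A layer $\mathbf W^{(l)}$ is *admissible* if it is nonnegative and doubly stochastic and its off-diagonal entries vanish outside $\mathcal E^{(l)}$. Diagonal entries may be zero. With $\mathbf J=\frac1R\mathbf 1\mathbf 1^\top$, the contraction factor and training loss of [1] are

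$$\epsilon_\tau=\|\mathbf W^{(\tau-1)}\cdots\mathbf W^{(0)}-\mathbf J\|,\qquad \mathcal L=\|\mathbf W^{(\tau-1)}\cdots\mathbf W^{(0)}-\mathbf J\|_F^2 .$$

All layers we construct are *one-peer*. Such a layer is the identity outside a matching. On each matched edge it applies a *gate* $\begin{pmatrix}1-\alpha&\alpha\\ \alpha&1-\alpha\end{pmatrix}$ with $0\le\alpha\le1$. The gate is a swap for $\alpha=1$ and an averaging for $\alpha=\frac12$.

### Moving Cuts Determine the Depth of Exact Consensus

Let $T(\epsilon)$ be the least $T$ such that every interval of $T$ steps carries admissible layers whose product is within $\epsilon$ of $\mathbf J$ in spectral norm.

For $S\subseteq\mathcal V$, put $s(S)=\min(|S|,R-|S|)$. *Capacities* on an interval $I=\{t,\dots,t+T-1\}$ are numbers $c^{(l)}_e\ge0$, for $l\in I$ and $e\in\mathcal E^{(l)}$, that sum to at most one at each receiver and step. Write $c^{(l)}(S)$ for the total capacity of edges with exactly one end in $S$. The interval is *open* if some capacities satisfy

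$$\sum_{l\in I}\Big(c^{(l)}(S_l)+|S_l\triangle S_{l+1}|\Big)\ \ge\ \frac{s(S_t)}8\qquad\text{for all }S_t,\dots,S_{t+T}\subseteq\mathcal V. \tag{1}$$

A cut may thus move to avoid the links, but it pays for each receiver that changes sides. Let $T_{\rm cut}$ be the least $T$ for which every interval of length $T$ is open. These quantities are infinite when no such $T$ exists.

**Theorem 1 (Approximate and exact consensus need nearly the same depth).** *For every sequence of undirected graphs,*

$$T_{\rm cut}\ \le\ T(\tfrac12)\ \le\ T(0)\ \le\ C\,T_{\rm cut}\log(RT_{\rm cut})\log^6R .$$

*Given the graphs in advance and an integer $T\ge T(\frac12)$, a randomized algorithm finds admissible one-peer layers with product exactly $\mathbf J$ and depth at most $CT\log(RT)\log^6R$. Its expected running time is polynomial in $R$ and $T$. The algorithmic statement also holds with any prescribed permutation matrix in place of $\mathbf J$.*

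For example, suppose $\tau$-periodic graphs admit some schedule with $\epsilon_\tau<1$, as assumed in [1]. Repeating that schedule shows $T(\frac12)\le3\tau/(1-\epsilon_\tau)$. Zero training loss is therefore attainable within logarithmic factors of this depth. Some logarithm is unavoidable: a fixed bounded-degree expander has $T(\frac12)=O(1)$, while $T(0)$ is at least its diameter.

### Repeated Connectivity Gives Near-Linear Depth

Call a block of consecutive steps *connected* if the union of its graphs is connected. A sequence is *$B$-connected* if every block $\{iB,\dots,(i+1)B-1\}$ is connected.

**Theorem 2 (Worst-case depth).** *If a horizon of undirected graphs, known in advance, splits into at least $CR\log^7R$ connected blocks, then it carries admissible one-peer layers with product $\mathbf J$. The same holds for any prescribed permutation matrix. In particular, depth $O(BR\log^7R)$ suffices on every $B$-connected sequence. Some $B$-connected sequences require depth $\Omega(BR)$ even for $\epsilon_\tau\le\frac12$.*

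### Randomization Gives Approximate Consensus without Foresight

A rule is *causal* if it chooses $\mathbf W^{(l)}$ using only $\mathcal G^{(0)},\dots,\mathcal G^{(l)}$ and its own coins. Let $\partial_lS$ be the set of receivers outside $S$ that have a neighbor in $S$ at step $l$. Define

$$\psi_l=\min\Big\{1,\ \min_{0<|S|\le R/2}\frac{|\partial_lS|}{|S|}\Big\}.$$

**Theorem 3 (Causal schedules).** *Let the sequence of undirected graphs be fixed independently of the designer's coins, and let $0<\epsilon\le\frac12$.*

*(a) There is a randomized causal rule with $\mathbb E\mathcal L\le\epsilon^2$ whenever $\sum_{l<\tau}\psi_l\ge C\log^2R\,\log(R/\epsilon)$.*

*(b) There is a randomized causal rule with $\mathbb E\mathcal L\le\epsilon^2$ whenever every snapshot is connected and $\tau\ge CR\log R\,\log(R/\epsilon)$.*

*Both rules use admissible one-peer layers with entries in $\{0,\frac12,1\}$. Neither depends on the data being averaged.*

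### Lazy Layers and Deterministic Causal Rules Remain Quadratic

**Theorem 4 (Barriers).** *Let $R\ge4$. The bound $\epsilon_\tau\ge(1-\pi^2/R^2)^\tau$ holds*

*(a) on the fixed path, for all layers of the form $(\mathbf W+\mathbf I)/2$ with $\mathbf W$ admissible;*

*(b) for each deterministic causal rule, on some sequence of paths.*

*Moreover, for every $R\ge2$:*

*(c) on a fixed connected graph with expansion $\psi$, reaching $\epsilon_\tau\le\frac12$ takes at least $1/(4\psi)$ non-identity layers.*

Part (a) covers the lazy parameterization of [1], however it is trained. Part (b) covers snapshot-wise FMMC. Part (c) shows that the dependence on expansion in Theorem 3 is optimal up to logarithms. Applied to a star, it also shows that the radius bound of [11] does not extend to nonnegative doubly stochastic layers.

**Table 1.** Worst-case depth when every snapshot is connected.

| Schedule | Information used | Target | Depth |
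|---|---|---|---|
| Lazy Metropolis [5] | neighbors' degrees | $\epsilon_\tau\le\epsilon$ | $O(R^2\log(1/\epsilon))$ |
| Any lazy schedule | all graphs | $\epsilon_\tau\le\frac12$ | $\Omega(R^2)$ |
| Any deterministic causal rule | past and current graphs | $\epsilon_\tau\le\frac12$ | $\Omega(R^2)$ |
| Theorem 3(b) | past and current graphs, coins | $\mathbb E\mathcal L\le\epsilon^2$ | $O(R\log R\log(R/\epsilon))$ |
| Theorem 2 | all graphs | $\epsilon_\tau=0$ | $O(R\log^7R)$ |

### A Pulsed Stepsize Recovers Centralized Gradient Descent

**Corollary 1.** *Let $f_1,\dots,f_R$ be differentiable, and let $F=\frac1R\sum_rf_r$ be $L$-smooth and $m$-strongly convex, with $Q=L/m$. Start GraT-Diff from a common state. Alternate an exact-consensus window at stepsize zero with one identity layer at stepsize $1/L$. After each cycle, all receivers hold the next iterate of centralized gradient descent. On a $B$-connected sequence known in advance, the distance to the minimizer therefore shrinks by a factor $\epsilon\le\frac12$ in $O(QBR\log^7R\,\log(1/\epsilon))$ iterations.*

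## Discussion

The quadratic cost of averaging on changing graphs is not forced by nonnegativity, double stochasticity, or one-peer communication. Foresight removes it on $B$-connected sequences, and randomization removes it on connected snapshots.

The constants and logarithmic factors are large, and we claim no numerical gain at a few hundred receivers. The schedules are executed by neighbor exchanges but designed from global topology. Theorem 3 requires a coordinator, or common knowledge of each snapshot together with a shared random seed. The question in [5] is therefore not settled here for protocols that see only their own neighborhoods.

Corollary 1 needs a varying stepsize and makes no claim about constant-stepsize GraT-Diff. Skipping a gate after a link failure preserves double stochasticity but generally destroys exactness. We do not know whether depth $O(R)$ always suffices on connected snapshots, or whether Theorem 3(b) extends to $B$-connected sequences.

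## Methods

### Notation and Conventions

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\log$ has base two, and $C$ is a sufficiently large absolute constant. An edge *crosses* $S$ if exactly one of its ends lies in $S$. For doubly stochastic $\mathbf P$, put $\Psi(\mathbf P)=\|\mathbf P-\mathbf J\|_F^2$.

### Carriers, Contacts, and Offline Design

Place one labeled *carrier* at each receiver. A *plan* chooses a matching of $\mathcal E^{(l)}$ at each step and declares each matched edge a *swap* or a *contact*. Carriers exchange places at a swap and stay put at a contact. Gates are installed at the contacts afterwards. The product of the resulting layers is

$$\boldsymbol\Pi\,\boldsymbol\Gamma, \tag{2}$$

where $\boldsymbol\Gamma$ is the ordered product of the contact gates in carrier coordinates. The permutation $\boldsymbol\Pi$ sends carriers to their final positions and does not depend on those gates. Since $\boldsymbol\Pi\mathbf J=\mathbf J$, consensus does not require carriers to return home.

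**Algorithm 1 (Offline design).**

1. Compute capacities satisfying (1), and sample matchings from them.
2. Use disjoint routes along these matchings to pair up two requested sets of carriers. The pairing itself cannot be chosen.
3. Combine such pairings into a shallow mixing network, and use it to make *prescribed* pairs meet.
4. Emulate a logarithmic-depth averaging scheme for the complete graph.

Step 3 uses the cut-matching game of Khandekar, Rao, and Vazirani [18] and random meeting points in the spirit of Valiant [19]. Step 4 uses the binary-block idea of [12]. Flows in a time-expanded graph were used for dissemination in [16].

**Remark 1 (Why flows alone do not suffice).** A flow can advance every value along a path in one step. On a tree, however, a doubly stochastic layer is symmetric and cannot do this. Conflicts cannot simply be postponed either, since an edge may never reappear. We therefore sample matchings before routing, and we control all moving cuts at once.

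### Hidden Labels and Causal Design

The causal rule keeps an auxiliary random bit at each receiver, with a bias set by a hidden label. Lemma 7 shows that a single matching of swaps can reproduce, *in distribution*, the transfer of a label across a path of any length. Markov maps that exchange the parameters of a measure also appear in integrable probability [20]. Here the map must in addition use only disjoint edges.

**Algorithm 2 (One causal phase).**

1. Project the current error matrix onto a random sign vector, as in [18], to obtain a probe vector $\mathbf u$.
2. Bias the bits on one side of a median of $\mathbf u$. Disperse the bias along paths in the arriving snapshots, which yields random matchings.
3. Let selected probe values follow these matchings. Swap similar values and average dissimilar ones.

---

# Supplementary Information: Proofs of the Depth Bounds

We first state the working assumption and the lemmas, and then derive the theorems. Notes S1–S9 prove the lemmas.

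## Working Assumption

**Assumption 1.** Time is divided into consecutive open intervals of $T$ steps, each equipped with capacities satisfying (1).

Only Lemmas 3, 4, and 6 use this assumption.

## Lemmas for Offline Design

**Lemma 1 (Open intervals).** *(a) An interval that carries admissible layers with product within $\frac12$ of $\mathbf J$ is open. Suitable capacities can be computed from the graphs in polynomial time. (b) An interval made of $R$ connected blocks is open.*

**Lemma 2 (Random matchings).** *Given capacities $c$ at one step, one can sample a matching such that, for every $S$, the number $X$ of its edges crossing $S$ satisfies $\mathbb Ee^{-3X}\le e^{-c(S)/32}$.*

Given matchings $M_0,\dots,M_{N-1}$, a *route* is a sequence $r_0,\dots,r_N$ with $r_{l+1}=r_l$ or $\{r_l,r_{l+1}\}\in M_l$ for each $l$. Routes are *disjoint* if they occupy different receivers at every time.

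**Lemma 3 (Disjoint routes).** *Let $\mathcal A,\mathcal B\subseteq\mathcal V$ be disjoint sets of size $a\ge1$. Under Assumption 1, sample matchings independently by Lemma 2 over $K=\lceil C\log(RT)\rceil$ open intervals. With probability at least $\frac12$, there are more than $a/2$ disjoint routes from $\mathcal A$ to $\mathcal B$.*

**Lemma 4 (One round).** *Under Assumption 1, any two disjoint sets of carriers of equal size admit a plan whose contacts form a perfect matching between them. The plan uses $O(\log(RT)\log R)$ open intervals.*

We call this plan a *round*. Each carrier has at most one contact in a round.

**Lemma 5 (Probe vector, after [18]).** *Let $\mathbf P$ be doubly stochastic and $\lambda=2\ln(24R^2)$. In expected polynomial time one can find $\mathbf u\perp\mathbf 1$ such that $\|\mathbf u\|^2\ge\Psi(\mathbf P)/2$ and, for every doubly stochastic $\boldsymbol\Gamma$,*

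$$\Psi(\mathbf P)-\Psi(\boldsymbol\Gamma\mathbf P)\ \ge\ \big(\|\mathbf u\|^2-\|\boldsymbol\Gamma\mathbf u\|^2\big)/\lambda .$$

**Lemma 6 (Prescribed contacts).** *Under Assumption 1, any family of disjoint pairs of carriers admits a plan whose contacts are exactly these pairs, once each. The plan uses $O(\log(RT)\log^5R)$ open intervals.*

## Lemmas for Causal Design

For labels $\omega\in\{1,2\}^{\mathcal V}$, let $\nu_\omega(x)\propto\prod_r\omega_r^{x_r}$ on $\{0,1\}^{\mathcal V}$. Under $\nu_\omega$ the bits are independent, with mean $\frac12$ at label 1 and $\frac23$ at label 2. *Rotating* a path $r_0,\dots,r_k$ moves the label of $r_0$ to $r_k$ and shifts the other labels on the path one place back.

**Lemma 7 (One matching simulates a rotation).** *Let $x\sim\nu_\omega$, and let $\omega'$ result from rotating a path. Using $x$, $\omega$, and fresh coins, one can choose a matching within the path such that swapping bits across it gives a sample of $\nu_{\omega'}$.*

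**Lemma 8 (Escape).** *Let $H\subseteq\mathcal V$ with $|H|\le R/2$, and put $\beta=1/96$. There is a causal random sequence of matchings, called a phase, whose swaps compose to a permutation $\sigma$ with*

$$\mathbb E\,|\{r\in A:\sigma(r)\notin A\}|\ge\beta|A|\qquad\text{for all }A\subseteq H. \tag{S1}$$

*(a) In one version, the phase ends by the time its accumulated $\sum\psi_l$ reaches $8\ln R$. (b) In another, for connected snapshots, it lasts $R$ steps.*

**Lemma 9 (Dissipation).** *There is an absolute constant $c_0>0$ with the following property. Given $\mathbf u\perp\mathbf 1$, one can causally choose swaps and averagings during one phase, of either version, whose product $\boldsymbol\Gamma$ satisfies $\mathbb E\|\boldsymbol\Gamma\mathbf u\|^2\le(1-c_0)\|\mathbf u\|^2$.*

## Proofs of the Main Results

### Proof of Theorem 1

Lemma 1(a) gives $T_{\rm cut}\le T(\frac12)$, and $T(\frac12)\le T(0)$ is immediate. It remains to construct the schedule under Assumption 1.

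We first average $R$ numbers, with mean $\bar y$, using at most $3\log R$ matchings of the complete graph. Split the indices into groups whose sizes $n_1>\dots>n_k$ are the powers of two in the binary expansion of $R$. Average within each group along the coordinate matchings of a hypercube.

Put $N_j=n_j+\dots+n_k$. For $j=1,\dots,k-1$ in turn, pair each member of a later group with a different member of group $j$. This is possible because $N_j-n_j<n_j$. Apply gates with $\alpha=n_j/N_j$.

Inductively, before stage $j$ each of the groups $j,\dots,k$ is constant, and together they have mean $\bar y$. If group $j$ has value $y_j$, its new sum is

$$n_jy_j+\alpha N_j(\bar y-y_j)=n_j\bar y .$$

Each later group stays constant, so the induction continues. At the end every group has mean $\bar y$. A second averaging within groups gives consensus.

Apply Lemma 6 to each of these matchings, viewed as pairs of carriers, and install the corresponding gates. By (2), the product is $\boldsymbol\Pi\mathbf J=\mathbf J$. The construction uses $O(\log(RT)\log^6R)$ open intervals.

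For a permutation, use instead the comparator layers of a sorting network of depth $O(\log R)$, which is constructible in polynomial time [21]. Setting each comparator to $\alpha\in\{0,1\}$ can realize any permutation $\boldsymbol\Gamma$. Since $\boldsymbol\Pi$ does not depend on these settings, $\boldsymbol\Pi\boldsymbol\Gamma$ can be any permutation.

If $T\ge T(\frac12)$, padding with identity layers shows that Lemma 1(a) applies to every interval of length $T$, so capacities can be computed. Each random choice in Notes S3–S6 succeeds with constant probability and can be checked in polynomial time. Repeating each choice until it succeeds gives the algorithm. ∎

### Proof of Theorem 2

In each block, choose a spanning tree of the union, and for each tree edge choose one step containing it. Use identity layers at all other steps and disregard those steps. Pad with fictitious empty graphs so that each block has $R-1$ steps.

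By Lemma 1(b), Assumption 1 holds with $R$ blocks per interval and $T=R(R-1)$. The preceding construction uses $O(\log^7R)$ intervals.

For the lower bound, present a fixed path at the last step of each block and the empty graph otherwise. The path has $\psi=1/\lfloor R/2\rfloor$, so Theorem 4(c) gives $\tau\ge B\lfloor R/2\rfloor/4$. ∎

### Proof of Theorem 3

Let $\mathbf P$ be the product so far. If $\mathbf P=\mathbf J$, use identity layers from then on. Otherwise choose $\mathbf u$ by Lemma 5 and run Lemma 9. The future graphs do not depend on the coins. Hence, conditionally on everything up to the start of the phase,

$$\mathbb E\,\Psi(\boldsymbol\Gamma\mathbf P)\le\Big(1-\frac{c_0}{2\lambda}\Big)\Psi(\mathbf P).$$

We have $\Psi(\mathbf I)=R-1$, and no layer increases $\Psi$. Thus $\lceil(2\lambda/c_0)\ln(R/\epsilon^2)\rceil=O(\log R\log(R/\epsilon))$ completed phases suffice. In version (a), each phase consumes at most $8\ln R+1$ of the sum $\sum\psi_l$. In version (b), each lasts $R$ steps. ∎

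### Proof of Theorem 4

Parts (a) and (b) adapt the monotonicity idea of [22] and the re-sorted path of [7]. Let $v_r=\cos(\pi(r-\frac12)/R)$. This vector is decreasing and orthogonal to $\mathbf 1$. It is an eigenvector of the path Laplacian with eigenvalue $\gamma=2-2\cos(\pi/R)\le\pi^2/R^2$.

An admissible layer on a path is symmetric, because the weights across each edge must balance. Denote its edge weights by $w_r\in[0,1]$. For nonincreasing $\mathbf y$, with $d_r=y_r-y_{r+1}$,

$$\mathbf v^\top(\mathbf y-\mathbf W\mathbf y)=\sum_rw_r(v_r-v_{r+1})d_r\le\sum_r(v_r-v_{r+1})d_r=\gamma\,\mathbf v^\top\mathbf y. \tag{S2}$$

Start from $\mathbf y=\mathbf v$. In (a), $w_r\le\frac12$. The new differences $(1-2w_r)d_r+w_{r-1}d_{r-1}+w_{r+1}d_{r+1}$, with missing terms omitted, are then nonnegative. So (S2) applies at every step.

In (b), simulate the rule and always present the path that lists the receivers in nonincreasing order of their current values. Re-sorting can only increase the inner product with $\mathbf v$. In both cases, iterating (S2) and applying Cauchy–Schwarz shows that the final vector has norm at least $(1-\gamma)^\tau\|\mathbf v\|$.

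For (c), the case $\psi=1$ is trivial. Otherwise let $S$ attain $\psi$, and evolve its indicator $\mathbf h$. Values stay in $[0,1]$, so a non-identity layer increases the mass outside $S$ by at most $|\partial S|=\psi|S|$. If the product $\mathbf P$ is within $\frac12$ of $\mathbf J$, the final mass outside $S$ is

$$\mathbf h^\top(\mathbf I-\mathbf P)\mathbf h\ge\tfrac12\|\mathbf h-\mathbf J\mathbf h\|^2\ge|S|/4. \qquad∎$$

### Proof of Corollary 1

In stacked form, the recursion of [1] is

$$\mathcal Z^{k+1}=\mathcal W^k(\mathcal Z^k-\mu_kG^k),\qquad G^{k+1}=\mathcal W^kG^k+\nabla\mathcal F^{k+1}-\nabla\mathcal F^k,\qquad G^0=\nabla\mathcal F^0 .$$

Here $\nabla\mathcal F^k$ stacks the local gradients, and $\mathcal W^k$ applies layer $k$ to each coordinate. The mean tracker always equals the mean local gradient.

While $\mu_k=0$, a common state $\mathbf z$ stays fixed and the gradient differences vanish. An exact window therefore sets every tracker to $\nabla F(\mathbf z)$. The next step moves every receiver to $\mathbf z-\nabla F(\mathbf z)/L$, which multiplies the distance to the minimizer by at most $1-1/Q$. Theorem 2 bounds the window length. ∎

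## Note S1: Proof of Lemma 1

**(a)** Consider the following convex relaxation. Each receiver sends one unit of flow forward through the interval. At step $l$, flow may wait or traverse an edge of $\mathcal E^{(l)}$. The total flow at each receiver must equal one at every time. Let $P_{qr}$ be the flow from $r$ that ends at $q$, and minimize $\|\mathbf P-\mathbf J\|$ over this polytope.

The assumed schedule gives a feasible point of value at most $\frac12$. The ellipsoid method [23] finds one of value at most $\frac34$ in polynomial time. Let $c^{(l)}_e$ be the mean of the total flows in the two directions of $e$. These are valid capacities. Flow across any cut balances, so $c^{(l)}(S)$ equals the flow leaving $S$ at step $l$.

Decompose the flow into trajectories, and let $\mathbf h$ be the indicator of $S_t$. The mass that starts in $S_t$ and ends outside it is

$$\mathbf h^\top(\mathbf I-\mathbf P)\mathbf h\ge\tfrac14\|\mathbf h-\mathbf J\mathbf h\|^2\ge s(S_t)/8 .$$

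Each such trajectory is of one of two kinds:

- It ends in $S_{t+T}\setminus S_t$. These trajectories have mass at most $\sum_l|S_{l+1}\setminus S_l|$.
- For some $l$, it lies in $S_l$ at time $l$ and outside $S_{l+1}$ at time $l+1$. For a given $l$, these have mass at most $c^{(l)}(S_l)+|S_l\setminus S_{l+1}|$.

Summing gives (1).

**(b)** In each block, fix a spanning tree of the union and assign each tree edge to a step containing it. Draw two independent uniform receivers. Give each tree edge a capacity equal to half the probability that it lies on the tree path between them. A path has at most two edges at any receiver, so these are valid capacities.

A set $S$ that stays fixed throughout a block pays at least $|S|(R-|S|)/R^2\ge s(S)/(2R)$ in that block.

Put $s=s(S_t)$. We may assume $\sum_l|S_l\triangle S_{l+1}|<s/8\le R/16$. Then $s(S_l)\ge7s/8$ throughout, and the set stays fixed in at least $15R/16$ blocks. These blocks contribute at least $\frac{15R}{16}\cdot\frac{7s}{16R}\ge s/8$. ∎

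## Note S2: Proof of Lemma 2

Mark each edge $e$ independently with probability $c_e/8$. Take a maximal matching of the marked edges.

Fix $S$, and condition on the marks of the non-crossing edges. Call a crossing edge *free* if it meets no marked non-crossing edge. Let $\kappa$ be the total capacity of the free edges.

Scan the free edges in a fixed order. *Test* an edge if it is disjoint from those already accepted, and accept a tested edge if it is marked. Let $Y$ be the number accepted and $t$ the total capacity tested. Every untested free edge meets an accepted one, so $t\ge\kappa-2Y$.

The mark indicator $\xi_e$ satisfies $\mathbb Ee^{-\xi_e}\le e^{-c_e/16}$. Successive conditioning gives $\mathbb Ee^{-Y+t/16}\le1$, and hence $\mathbb Ee^{-9Y/8}\le e^{-\kappa/16}$.

By maximality, each accepted edge meets an edge of the matching. That edge crosses $S$, because the accepted edge is free. Each matching edge meets at most two accepted edges, so $X\ge Y/2$. Removing the conditioning gives $\mathbb Ee^{-3X}\le\mathbb Ee^{-\kappa/16}$.

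Let $d_r\le1$ be the crossing capacity at $r$. For a non-crossing edge $e=\{r,q\}$, put $d_e=d_r+d_q$. With sums over non-crossing edges,

$$\kappa\ge c(S)-\sum_e\xi_ed_e,\qquad \sum_ec_ed_e\le\sum_rd_r=2c(S).$$

Using independence and $e^z-1\le2z$ on $[0,1]$,

$$\mathbb Ee^{-\kappa/16}\le\exp\Big(-\frac{c(S)}{16}+\sum_e\frac{c_e}8\cdot\frac{d_e}8\Big)\le e^{-c(S)/32}. \qquad∎$$

## Note S3: Proof of Lemma 3

Put $N=KT$. Routes are directed paths on the nodes $(r,l)$, $0\le l\le N$. By Menger's theorem, it suffices to show that no set $Z$ of at most $a/2$ nodes blocks all routes from $\mathcal A$ to $\mathcal B$.

Fix such a set $Z$. Let $S_l$ consist of the receivers reachable from $\mathcal A$ at time $l$ while avoiding $Z$. It is determined by $M_0,\dots,M_{l-1}$. Step $l$ adds $X_l$ receivers, where $X_l$ counts the edges of $M_l$ crossing $S_l$. It then deletes some number $z_l$ of receivers, with $\sum_lz_l\le a/2$.

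Put $s_l=\max(s(S_l),a/2)$ and

$$\Lambda=\sum_{l<N}\frac{c^{(l)}(S_l)/32-3X_l}{s_l}.$$

Since $a/(2s_l)\le1$, Lemma 2 and Jensen's inequality, applied conditionally at each step, give

$$\mathbb Ee^{a\Lambda/2}\le1. \tag{S3}$$

Now suppose that $Z$ blocks. A receiver of $\mathcal A$ that never appears in $Z$ lies in every $S_l$. A receiver of $\mathcal B$ that never appears in $Z$ lies in no $S_l$. Hence $s_l=s(S_l)\ge a/2$ and $\sum_lz_l/s_l\le1$.

*The total relative growth is small.* Define

$$\varphi(k)=\sum_{j=1}^k\frac1{\max(\min(j,R-j),\,a/2)},\qquad 0\le\varphi(k)\le4+2\ln R\quad(0\le k\le R).$$

Because $X_l\le s_l$, the additions at step $l$ raise $\varphi(|S_l|)$ by at least $X_l/(2s_l)$. All deletions together lower it by at most one. Therefore

$$\sum_lX_l/s_l\le D:=10+4\ln R .$$

*The total relative capacity is large.* Take an open interval starting at $t$. Stop at the first step where the accumulated cost in (1) reaches $s_t/8$. Up to and including that step, $s_l\le9s_t/8$. Since $|S_l\triangle S_{l+1}|\le X_l+z_l$, the interval contributes at least $\frac19$ to $\sum_l(c^{(l)}(S_l)+X_l+z_l)/s_l$.

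Consequently, blocking forces

$$\Lambda\ge\frac{K/9-D-1}{32}-3D\ge\frac K{288}-4D .$$

There are at most $(R(N+1)+1)^{a/2}$ choices of $Z$. By (S3) and Markov's inequality, the probability that some choice blocks is at most

$$\Big[\big(R(KT+1)+1\big)\,e^{4D-K/288}\Big]^{a/2}.$$

For large $C$ the bracket is at most $\frac14$, so this probability is at most $\frac12$. ∎

## Note S4: Proof of Lemma 4

Apply Lemma 3 to the current positions of the two sets, each of size $a$. Call the carriers at the starting points of the routes *travelers*. Call the carriers currently at the end points *hosts*. These carriers start active, and all others are inactive.

At step $l$, treat each edge of $M_l$ as follows:

- If it joins an active traveler and an active host, declare a contact and deactivate both.
- Otherwise, if the route of an active traveler crosses it, declare a swap.
- Otherwise, drop it.

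Active hosts never move. Active travelers follow their routes: if two occupy the same edge, disjointness forces both to cross or both to stay.

At the end, a traveler and the host at the end of its route cannot both be active, since they would occupy the same receiver. Each contact deactivates two carriers, so there are more than $a/4$ contacts.

Repeat with the unmatched carriers, from their new positions and on fresh intervals. After $O(\log R)$ repetitions none remain. ∎

## Note S5: Proof of Lemma 5

Assume $\Psi=\Psi(\mathbf P)>0$, as otherwise $\mathbf u=\mathbf 0$ works. Let $\mathbf p_r$ be the rows of $\mathbf P-\mathbf J$. Put $\mathbf u=(\mathbf P-\mathbf J)\boldsymbol\xi$ for a uniform sign vector $\boldsymbol\xi$.

Then $\mathbf u\perp\mathbf 1$, $\mathbb E\|\mathbf u\|^2=\Psi$, and $\mathbb E\|\mathbf u\|^4\le3\Psi^2$. By the Paley–Zygmund inequality, $\|\mathbf u\|^2\ge\Psi/2$ with probability at least $\frac1{12}$. By Hoeffding's inequality,

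$$(u_r-u_q)^2\le\lambda\|\mathbf p_r-\mathbf p_q\|^2\qquad\text{for all }r,q \tag{S4}$$

fails with probability at most $R^2e^{-\lambda/2}=\frac1{24}$. Resample until both conditions hold.

For any vector $\mathbf y$ and doubly stochastic $\boldsymbol\Gamma$,

$$\|\mathbf y\|^2-\|\boldsymbol\Gamma\mathbf y\|^2=\tfrac12\sum_{r,q}[\boldsymbol\Gamma^\top\boldsymbol\Gamma]_{rq}(y_r-y_q)^2. \tag{S5}$$

Sum (S5) over the columns of $\mathbf P-\mathbf J$. Compare the result with (S5) for $\mathbf u$, using (S4). ∎

## Note S6: Proof of Lemma 6

**Mixing rounds.** Work in carrier coordinates, starting from $\mathbf P=\mathbf I$. Choose $\mathbf u$ by Lemma 5. Request a round between the $\lfloor R/2\rfloor$ carriers with the largest entries and the $\lfloor R/2\rfloor$ with the smallest. Let $\boldsymbol\Gamma$ average across its contacts. With $\theta$ a median of $\mathbf u$,

$$\|\mathbf u\|^2-\|\boldsymbol\Gamma\mathbf u\|^2=\tfrac12\sum_{\text{contacts }\{r,q\}}(u_r-u_q)^2\ge\tfrac12\sum_r(u_r-\theta)^2\ge\tfrac12\|\mathbf u\|^2 .$$

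Replacing $\mathbf P$ by $\boldsymbol\Gamma\mathbf P$ therefore multiplies $\Psi$ by at most $1-1/(4\lambda)$. After $n=\lceil4\lambda\ln(16R^2)\rceil=O(\log^2R)$ such *mixing rounds*, $\Psi\le1/(16R)$. Every column of $\mathbf P$ is then within $\ell_1$ distance $\frac14$ of the uniform distribution.

**A provisional plan.** Let $b$ be the power of two with $16n\le b<32n$. If $R<2b$, serve each prescribed pair by its own round. This takes $O(\log^2R)$ rounds and proves the lemma.

Otherwise take a batch of $k\le R/(2b)$ pairs. Give each of their $2k$ carriers a *private set*, initially containing only itself. Request a round between the union of the private sets and equally many other carriers. Each new carrier joins its partner's set. After $\log b$ rounds, the private sets are disjoint and have size $b$. Then append $n$ mixing rounds.

**Walkers.** Start a walker on each of the $2k$ carriers. In every round, a walker whose carrier has a contact moves to the partner carrier with probability $\frac12$.

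After the doubling rounds, each walker is uniform on its private set. The sum of the walkers' laws is then at most $1/b$ at every carrier. The transitions are doubly stochastic, so this bound persists.

Any two final laws are within total variation distance $\frac14$. Couple the two walks of each pair so that they end on the same carrier with probability at least $\frac34$. To do so, couple the endpoints optimally and sample each walk conditionally on its endpoint. Keep different pairs independent.

A pair *clashes* if, at the start of some mixing round, one of its walkers shares a carrier or a contact with a walker of another pair. This has probability at most $2n\cdot2/b\le\frac14$. Call a pair *good* if its walkers end together and it does not clash. Each pair is good with probability at least $\frac12$. Hence at least $k/4$ pairs are good with probability at least $\frac13$. Fix such an outcome.

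**Rewriting the plan.** The walkers of a good pair start apart and end together. So there is a first round in which they occupy the two ends of one contact. Keep that contact. Turn each earlier contact that one of these two walkers crossed into a swap. After doing this for all good pairs, delete all other contacts.

The instructions are consistent, because private sets are disjoint and good pairs do not clash. In the rewritten plan, the two carriers of a good pair follow their walkers until they meet at the kept contact. There are no other contacts.

**Counting.** Repeat with the unserved pairs, always taking as many as allowed. A full batch serves at least $R/(16b)$ pairs, so there are at most $8b$ full batches. Each later batch serves at least a quarter of the remaining pairs. In total there are $O(\log^2R)$ batches of $O(\log^2R)$ rounds each. Lemma 4 gives the stated length. ∎

## Note S7: Proof of Lemma 7

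Let $e_j=\{r_{j-1},r_j\}$. The rotation exchanges labels across $e_1,\dots,e_k$ in that order. Let $\nu_j$ be the product measure after $j$ exchanges, and put $\nu_{-1}=\nu_0$. Write $x^{e_j}$ for $x$ with the two bits on $e_j$ exchanged. Then

$$\nu_j(x)=\nu_{j-1}(x^{e_j}),\qquad \tfrac12\le\nu_j(x)/\nu_{j-1}(x)\le2 .$$

Visit the edges in order. If $e_{j-1}$ fired, then $e_j$ does not fire. Otherwise, and also when $j=1$, let $x$ be the current configuration and fire $e_j$ with probability

$$\frac{(\nu_{j-1}(x)-\nu_j(x))_+}{\min(\nu_{j-2}(x),\nu_{j-1}(x))}. \tag{S6}$$

Firing exchanges the two bits. The numerator is at most $\nu_{j-1}(x)/2$, and the denominator is at least that, so (S6) is a probability.

We prove two statements by induction on $j$. After visit $j$, the configuration has law $\nu_j$. Also, the probability that it equals $x$ and $e_j$ did not fire is $\min(\nu_{j-1}(x),\nu_j(x))$. Both hold for $j=0$, with no edge fired.

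By the induction hypothesis, the denominator of (S6) is exactly the probability of being at $x$ and allowed to fire. So mass $(\nu_{j-1}(x)-\nu_j(x))_+$ leaves $x$, and mass $\min(\nu_{j-1}(x),\nu_j(x))$ stays. The mass arriving from $x^{e_j}$ is

$$\big(\nu_{j-1}(x^{e_j})-\nu_j(x^{e_j})\big)_+=\big(\nu_j(x)-\nu_{j-1}(x)\big)_+ .$$

The total is $\nu_j(x)$, which completes the induction. Consecutive edges never both fire. The fired edges therefore form a matching, and their swaps can be performed simultaneously. ∎

## Note S8: Proof of Lemma 8

Give label 2 to $H$ and label 1 to the other receivers, and sample $x\sim\nu_\omega$. At each step, choose random vertex-disjoint paths in the current graph, independently of all earlier coins in the phase. Rotate each path and update the bits by Lemma 7. The fired edges together form that step's matching.

Let $h_r$ be the probability that $r$ currently has label 2. Each step multiplies $\mathbf h$ by the expected permutation matrix $\mathbf K$ of the rotations, so $\sum_rh_r\le R/2$. Conditionally on the chosen paths, the bits have the product law of the current labels. Hence $\mathbb Ex_r=\frac12+h_r/6$.

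Suppose the phase ends at a deterministic time with $\max_rh_r\le\frac{15}{16}$. The expected number of ones in $A\subseteq H$ has then dropped by at least $|A|/96$. Bits move according to $\sigma$, so the drop is at most $|\{r\in A:\sigma(r)\notin A\}|$. This gives (S1). It remains to choose the paths.

**(a)** Put

$$\phi(t)=(t-\tfrac78)_+,\qquad \Phi=\sum_r\phi(h_r),\qquad U=\{r:h_r>\tfrac78\},\qquad D=\{r:h_r\le\tfrac34\}.$$

Then $|D|\ge R/3\ge|U|/2$.

Let $U'\subseteq U$ be nonempty, and let a vertex set $Z$ meet every path from $U'$ to $D$. We claim that $|Z|\ge\psi_l|U'|/4$. This is clear if $|Z|\ge|U'|/4$. Otherwise, delete $Z$. The union of the components meeting $U'$ and the union of those meeting $D$ are disjoint. Each has more than $|U'|/4$ receivers. The smaller has at most $R/2$ receivers and its boundary lies in $Z$, which proves the claim.

The subsets of $U$ that can be linked into $D$ by vertex-disjoint paths are the independent sets of a matroid [24]. By Menger's theorem, each $U'$ has rank at least $\psi_l|U'|/4$. Choose an independent set greedily, in decreasing order of $h_r$. It contains at least a fraction $\psi_l/4$ of every prefix of that order. Its total $\phi$-weight is therefore at least $\psi_l\Phi/4$.

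With probability $\frac12$ rotate all the corresponding paths, and otherwise rotate none. Then $\mathbf h'=(\mathbf h+\boldsymbol\Pi\mathbf h)/2$ for a permutation matrix $\boldsymbol\Pi$. By convexity,

$$\phi(h'_q)\le\tfrac12\big(\phi(h_q)+\phi([\boldsymbol\Pi\mathbf h]_q)\big).$$

If a path runs from $r$ to $q$, then $h'_q\le\frac78$, so this inequality has slack $\phi(h_r)/2$. Summing over $q$ gives $\Phi'\le(1-\psi_l/8)\Phi$.

Initially $\Phi\le R/16$. Stop when $\Phi\le\frac1{16}$, which implies $\max_rh_r\le\frac{15}{16}$. This happens by the time $\sum\psi_l$ reaches $8\ln R$. Given $H$ and the graphs, $\mathbf h$ is deterministic, and so is the stopping time.

**(b)** Draw independent uniform receivers $r,q$ and rotate a path from $r$ to $q$. Every entry of $\mathbf K$ is at least $1/R^2$. Thus $\mathbf K=\frac1R\mathbf J+(1-\frac1R)\mathbf K'$ with $\mathbf K'$ doubly stochastic. After $R$ steps,

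$$\max_rh_r\le\tfrac12+\tfrac12(1-1/R)^R<\tfrac{15}{16}. \qquad∎$$

## Note S9: Proof of Lemma 9

Subtract a median from $\mathbf u$ and, if necessary, change its sign. This gives a vector $\mathbf y$ for which $H=\{r:y_r>0\}$ has at most $R/2$ elements and

$$E:=\sum_{r\in H}y_r^2\ge\|\mathbf u\|^2/2 .$$

By (S5), any doubly stochastic matrix removes the same amount of squared norm from $\mathbf y$ as from $\mathbf u$. Run the phase of Lemma 8 for $H$. Below, $y_r$ always denotes an initial value.

**Many routes end at a lower value.** Apply (S1) to $\{r:y_r>t\}$ and integrate against $2t\,dt$ over $t>0$. This gives

$$\mathbb E\sum_{r\in H}\big(y_r^2-(y_{\sigma(r)})_+^2\big)_+\ge\beta E. \tag{S7}$$

Put $\delta=\beta/8$ and $\rho=1-\delta$. A positive number has *level* $j$ if it lies in $(\rho^{j+1},\rho^j]$. Nonpositive numbers have level $+\infty$. Say that $r\in H$ *falls* if the level of $y_{\sigma(r)}$ exceeds that of $y_r$ by at least two.

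If $r$ does not fall, then $y_{\sigma(r)}>\rho^2y_r$. Its term in (S7) is then at most $(1-\rho^4)y_r^2\le\beta y_r^2/2$. Hence

$$\mathbb E\sum_{r\text{ falls}}y_r^2\ge\beta E/2. \tag{S8}$$

**The layers.** Choose $i\in\{0,1,2\}$ uniformly and independently of the phase. Group the finite levels into *zones* $\{j-1,j,j+1\}$ with $j\equiv i\pmod 3$. The nonpositive numbers form one further zone. The initial values that lie in the middle level of a positive zone are *travelers*, and they start active.

Evolve $\mathbf y$ by treating each edge of the phase's matchings as follows:

- If neither end holds an active traveler, do nothing.
- Otherwise, if the two current values lie in the same zone, swap them.
- Otherwise, average them and deactivate any traveler at either end.

This rule is causal. An active traveler keeps its value and follows its route under the phase's swaps.

Consider an averaging whose larger input is $M$. One input lies in the middle level of a zone, and the other lies outside that zone. The inputs therefore differ by at least $\delta M$, and the squared norm drops by at least $\delta^2M^2/2$.

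**Charging.** We assign each falling traveler $r$ to an averaging with $M\ge\rho^2y_r$. If the traveler is deactivated, use the averaging that deactivates it.

Otherwise it ends at $\sigma(r)$, whose initial value lay in a different zone. The swaps we perform never change the zone present at a receiver. So an averaging occurred at $\sigma(r)$, and the last one there produced a value in the zone of $y_r$. That value exceeds $\rho^2y_r$ and is at most $M$. Use this averaging.

Each averaging is charged at most four times: by two deactivated travelers, and by the two routes that end at its receivers. The total drop in squared norm is therefore at least $\delta^2\rho^4/8$ times the sum of $y_r^2$ over falling travelers.

Each $r\in H$ is a traveler with probability $\frac13$, independently of $\sigma$. By (S8),

$$\|\mathbf u\|^2-\mathbb E\|\boldsymbol\Gamma\mathbf u\|^2\ \ge\ \frac{\delta^2\rho^4}8\cdot\frac13\cdot\frac{\beta E}2\ \ge\ \frac{\beta\delta^2\rho^4}{96}\,\|\mathbf u\|^2 .$$

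This proves the lemma with $c_0=\beta\delta^2\rho^4/96$. ∎
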